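# A Short Proof of Linear Convergence for the Multiplier Method in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glad's convergence theorem for the combined penalty and multiplier method is proved by adding two copies of one growth inequality. The setting is a normal extremal of a control problem with terminal equality constraints, no inequality constraints, and twice continuously differentiable data. The strengthened Legendre condition and the solvability of a Riccati equation are assumed. For large penalty constants and starting multipliers near the exact ones, the local minimization steps have unique solutions. The multipliers converge linearly in the uniform norm, with a ratio of the order of the reciprocal of the smaller penalty constant. The Riccati characterization of the penalty threshold is also proved.

**Key Words.** Optimal control, augmented Lagrangian, Riccati inequality, quadratic growth, linear convergence.

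## 1. Introduction

In the multiplier method of Hestenes (Ref. 1), applied to nonlinear control problems by Rupp (Ref. 2), the differential equation is moved into the cost functional. Glad (Ref. 3) showed that a Riccati equation decides how large the penalty must be, and that the multipliers converge linearly in the uniform norm. The second result, Theorem 5.3 of Ref. 3, is the main subject of this note. Its original proof represents the Euler equations by Green's matrices, solves them by contraction, compares the solution with that of the linearized problem, and lets the penalty constants tend to infinity.

Several other approaches are known. In finite dimensions, a ratio inversely proportional to the penalty was obtained by Polyak and Tret'yakov (Ref. 4) and Bertsekas (Ref. 5). Ito and Kunisch (Ref. 6) combine a growth inequality with a multiplier estimate in Hilbert space, and their plan is the closest to the one used here. Hager (Ref. 7) points out that the classical theory does not cover nonlinear control problems, since coercivity and differentiability hold in different norms, and he overcomes this by regularity results. Dontchev *et al.* (Ref. 8) proceed through a Lipschitz stability theorem. Kanzow and Steck (Ref. 9) derive the rate from an error bound, which they obtain from general perturbation theory. Error bounds involving two norms are surveyed by Jork *et al.* (Ref. 10).

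The simplification offered here is that the rate requires neither a stability theorem nor the solution of a boundary-value problem. A pointwise Taylor expansion gives quadratic growth in the mean-square norm (Lemma 3.1). A test variation bounds the uniform error of the multiplier by the mean-square error of the arc (Lemma 4.1). Using the first estimate twice and the second once gives the rate (Theorem 4.1). The implicit function theorem enters only afterward, to show that the iterates exist.

The individual devices are not new. Quadratic verification functions with a strict Riccati inequality are used by Maurer and Pickenhain (Ref. 11). The role of local convexity and uniform growth in multiplier methods is developed by Rockafellar (Ref. 12) and Hang and Sarabi (Ref. 13). The last step from an error bound to a rate is as in Ref. 9, and Theorem 3.2 uses the classical proof of Jacobi's condition (Bliss, Ref. 14).

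Section 2 fixes the notation, Section 3 treats the penalty threshold, and Section 4 treats convergence. Free and constrained endpoints are handled together. No result of the references is used in the proofs.

## 2. Problem Formulation

An *arc* is a pair $z=(x,u)$ of functions on $[0,T]$ with values in $\mathbb R^n\times\mathbb R^m$, where $x$ is continuously differentiable, $u$ is continuous, and $x(0)=a$. A *variation* $w=(h,k)$ is a difference of two arcs, so $h(0)=0$. The problem is to minimize

$$I(z)=\int_0^T L(x,u,t)\,dt+F(x(T))$$

over the arcs that satisfy

$$g(z):=\bigl(f(x,u,\cdot)-\dot x,\ \psi(x(T))\bigr)=0. \tag{1}$$

Here $\psi$ has $r$ components, and $r=0$ gives the free endpoint problem. A *multiplier* is a pair $\lambda=(p,b)$, with $p:[0,T]\to\mathbb R^n$ continuous and $b\in\mathbb R^r$. Put

$$H(x,u,p,t)=L+p^\top f,\qquad \varphi(x,b)=F+b^\top\psi .$$

Three assumptions are in force throughout.

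(i) The functions $L$, $f$ and their derivatives up to order two in $(x,u)$ are continuous in $(x,u,t)$. The functions $F$, $\psi$ are of class $C^2$.

(ii) An arc $\bar z=(\bar x,\bar u)$ and a multiplier $\bar\lambda=(\bar p,\bar b)$ are given which satisfy (1) and

$$-\dot p=H_x^\top,\qquad H_u=0,\qquad p(T)=\varphi_x^\top(x(T),b). \tag{2}$$

(iii) The matrix $\bar H_{uu}$ is positive definite on $[0,T]$. A bar on a derivative means evaluation along $(\bar z,\bar\lambda)$.

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|_0$ the supremum norm. Write

$$\|\lambda\|=\|p\|_0+|b|,\qquad \|w\|_2^2=\int_0^T|w|^2\,dt+|h(T)|^2,$$

$$\langle (p,b),(e,d)\rangle=\int_0^T p^\top e\,dt+b^\top d,\qquad \ell(w)=\bar f_xh+\bar f_uk-\dot h .$$

The *tube* $U_\rho$ is the set of arcs with $\|z-\bar z\|_0<\rho$. It places no restriction on $\dot x$. A *weak* local minimum is one with respect to the norm $\|w\|_0+\|\dot h\|_0$.

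The penalty constants $c=(c_1,c_2)$, with $c_1>0$ and $c_2\ge0$, act by $c(e,d)=(c_1e,c_2d)$. Such pairs are compared componentwise. The Lagrangian and the augmented functional are

$$\mathcal L(z,\lambda)=I(z)+\langle\lambda,g(z)\rangle,\qquad J(z,\lambda,c)=\mathcal L(z,\lambda)+\tfrac12\langle g(z),cg(z)\rangle. \tag{3}$$

The pair $(z,\lambda)$ is called *stationary* if the first variation

$$\delta\mathcal L(z,\lambda;w)=\int_0^T\bigl(H_xh+H_uk-p^\top\dot h\bigr)\,dt+\varphi_xh(T) \tag{4}$$

vanishes for every $w$. The arc need not satisfy (1). Integration by parts shows that (2) implies stationarity.

Let $\lambda^+=\lambda+cg(z)$, and let $\Delta$ denote the increment from $z$ to $z+w$. Expansion of the square in (3) gives

$$J(z+w,\lambda,c)-J(z,\lambda,c)=\mathcal L(z+w,\lambda^+)-\mathcal L(z,\lambda^+)+\tfrac12\langle\Delta g,c\,\Delta g\rangle. \tag{5}$$

The last term is of second order. Thus $z$ is a *critical arc* of $J(\cdot,\lambda,c)$, meaning that the first variation of $J$ vanishes there, exactly when $(z,\lambda^+)$ is stationary. Every weak local minimizer is critical.

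Finally, for a parameter $\sigma\ge0$, define

$$A=\bar f_x-\bar f_u\bar H_{uu}^{-1}\bar H_{ux},\qquad Q=\bar H_{xx}-\bar H_{xu}\bar H_{uu}^{-1}\bar H_{ux},$$

$$P=\bar f_u\bar H_{uu}^{-1}\bar f_u^\top+\sigma I_n,\qquad G=\bar\varphi_{xx}+c_2\bar\psi_x^\top\bar\psi_x,$$

and consider

$$\mathcal R(S):=\dot S+Q+A^\top S+SA-SPS=0,\qquad S(T)=G. \tag{6}$$

The solution is symmetric, by uniqueness. The *Riccati condition holds at* $c$ if (6), with $\sigma=1/c_1$, has a solution on $[0,T]$. This is the equation numbered (10) and (18) in Ref. 3.

## 3. Lower Bound for the Penalty Constant

The growth estimate is proved at every stationary pair near $(\bar z,\bar\lambda)$, feasible or not. This takes no extra work and allows it to be used twice in Section 4.

**Lemma 3.1.** Let the Riccati condition hold at $c^0$. There are $\rho,\gamma>0$ such that

$$\mathcal L(z+w,\lambda)-\mathcal L(z,\lambda)+\tfrac12\langle\Delta g,c^0\Delta g\rangle\ge\gamma\|w\|_2^2 \tag{7}$$

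whenever $(z,\lambda)$ is stationary, $\|\lambda-\bar\lambda\|\le\rho$, and $z,\,z+w\in U_\rho$.

**Proof.** Let $S$ solve (6) for $c^0$, and put $W=S-e^{-\kappa t}I_n$. Then $G-W(T)>0$. Fix $\kappa>0$ so large that

$$\mathcal R(W)=e^{-\kappa t}\bigl[\kappa I_n-(A-PS)-(A-PS)^\top-e^{-\kappa t}P\bigr]>0\quad\text{on }[0,T].$$

From the left side of (7), subtract $\delta\mathcal L(z,\lambda;w)=0$, and add

$$\int_0^T\bigl(\tfrac12h^\top\dot Wh+h^\top W\dot h\bigr)\,dt-\tfrac12h(T)^\top W(T)h(T)=0 .$$

The remaining terms that contain $\dot h$ are estimated by completing a square:

$$h^\top W\dot h+\tfrac12c_1^0|\Delta f-\dot h|^2\ \ge\ h^\top W\Delta f-|Wh|^2/(2c_1^0).$$

The left side of (7) is therefore at least

$$\begin{aligned}
&\int_0^T\Bigl[\Delta H-H_xh-H_uk+\tfrac12h^\top\dot Wh+h^\top W\Delta f-|Wh|^2/(2c_1^0)\Bigr]dt\\
&\qquad+\Bigl[\Delta\varphi-\varphi_xh+\tfrac12c_2^0|\Delta\psi|^2-\tfrac12h^\top Wh\Bigr]_{t=T}.
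\end{aligned}$$

By Taylor's formula, the two brackets equal $\frac12w^\top N(t)w$ and $\frac12h(T)^\top[G-W(T)]h(T)$, up to errors at most $\varepsilon(\rho)|w(t)|^2$ and $\varepsilon(\rho)|h(T)|^2$, where

$$N=\begin{bmatrix}\dot W+\bar H_{xx}+W\bar f_x+\bar f_x^\top W-W^2/c_1^0&\ \bar H_{xu}+W\bar f_u\\ \bar H_{ux}+\bar f_u^\top W&\bar H_{uu}\end{bmatrix}.$$

Here $\varepsilon(\rho)\to0$ as $\rho\to0$, since the derivatives in (i) are uniformly continuous on compact sets. The Schur complement of $\bar H_{uu}$ in $N$ is $\mathcal R(W)$, so $N$ is uniformly positive definite on $[0,T]$. For small $\rho$ the errors are absorbed, and (7) follows. □

**Theorem 3.1.** Let the Riccati condition hold at $c^0$. For all $c\ge c^0$ and all variations with $\|w\|_0<\rho$,

$$J(\bar z+w,\bar\lambda,c)\ge J(\bar z,\bar\lambda,c)+\gamma\|w\|_2^2 .$$

**Proof.** Use (5) and (7) at $(\bar z,\bar\lambda)$, where $\lambda^+=\bar\lambda$. □

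For the converse, let the $n\times n$ matrices $X$, $Y$ solve

$$\dot X=AX-PY,\qquad -\dot Y=QX+A^\top Y,\qquad X(T)=I_n,\quad Y(T)=G. \tag{8}$$

Differentiation shows that $YX^{-1}$ solves (6) on any interval ending at $T$ on which $X$ is nonsingular.

**Theorem 3.2.** Let $J(\cdot,\bar\lambda,c)$ have a weak local minimum at $\bar z$. If $0\le\sigma\le1/c_1$, then $X$ is nonsingular on $(0,T]$, and (6) has a solution there. If $0<\sigma<1/c_1$, the same is true on $[0,T]$.

**Proof.** The second variation of $J$ at $\bar z$ is the symmetric form

$$B(w,\tilde w)=\int_0^T\bigl[w^\top\bar H_{zz}\tilde w+c_1\ell(w)^\top\ell(\tilde w)\bigr]dt+h(T)^\top G\tilde h(T).$$

It satisfies $B(w,w)\ge0$. By mean-square approximation, this remains true when $\dot h$ and $k$ are only piecewise continuous.

Suppose that $X(\tau)v=0$ with $v\ne0$; then $\tau<T$. Put $w=0$ on $[0,\tau)$, and on $[\tau,T]$ put

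$$h=Xv,\qquad \eta=Yv,\qquad k=-\bar H_{uu}^{-1}(\bar H_{ux}h+\bar f_u^\top\eta).$$

Since $(h,\eta)$ is a nonzero solution of a linear system and $h(\tau)=0$, one has $\eta(\tau)\neq0$. On $[\tau,T]$, these definitions and (8) give

$$\ell(w)=\sigma\eta,\qquad \bar H_{xx}h+\bar H_{xu}k=-\dot\eta-\bar f_x^\top\eta,\qquad \bar H_{ux}h+\bar H_{uu}k=-\bar f_u^\top\eta .$$

Substitution in $B$, with $\eta(T)=Gh(T)$, yields

$$B(w,\tilde w)=\eta(\tau)^\top\tilde h(\tau)-(1-c_1\sigma)\int_\tau^T\eta^\top\ell(\tilde w)\,dt. \tag{9}$$

In particular, $B(w,w)=-\sigma(1-c_1\sigma)\int_\tau^T|\eta|^2dt$. For $0<\sigma<1/c_1$ this is negative, a contradiction.

If $\sigma=0$ or $\sigma=1/c_1$, then $B(w,w)=0$, and the Cauchy–Schwarz inequality forces $B(w,\tilde w)=0$ for all $\tilde w$. If $\tau>0$, take $\tilde k=0$ and $\tilde h(t)=(t/\tau)\eta(\tau)$ on $[0,\tau]$, and continue $\tilde h$ so that $\ell(\tilde w)=0$ on $[\tau,T]$. Then (9) gives $B(w,\tilde w)=|\eta(\tau)|^2\neq0$, again a contradiction. □

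**Corollary 3.1.** Fix $c_2\ge0$. Let $c_*\in[0,\infty]$ be the infimum of those $c_1>0$ for which the Riccati condition holds at $(c_1,c_2)$. For $c_1>c_*$, the arc $\bar z$ is a strict minimizer of $J(\cdot,\bar\lambda,c)$ in a tube. For $0<c_1<c_*$, it is not even a weak local minimizer.

**Proof.** The first assertion follows from Theorem 3.1. By Theorem 3.2, a weak local minimum for $c_1$ implies the Riccati condition for every larger value, so $c_*\le c_1$. □

Theorems 3.1 and 3.2 contain Theorems 3.3, 3.7, 4.1, and 4.2 of Ref. 3.

## 4. Iterative Algorithm

Let the constants $c$ and a tube $U$ be fixed.

**Algorithm 4.1.** Starting from a multiplier $\lambda^{(0)}$, repeat for $i=0,1,\dots$:

(a) Find a minimizer $z^{(i)}$ of $J(\cdot,\lambda^{(i)},c)$ in $U$.

(b) Put $\lambda^{(i+1)}=\lambda^{(i)}+cg(z^{(i)})$.

The convergence proof uses a normality assumption.

(iv) Every vector in $\mathbb R^r$ equals $\bar\psi_xh(T)$ for some variation with $\ell(w)=0$.

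This holds if the linearized system is controllable and $\bar\psi_x$ has rank $r$. For a free endpoint it is no restriction.

**Lemma 4.1.** Assume (iv). There are $\rho_1,M>0$ such that every stationary pair $(z,\lambda)$ with $z\in U_{\rho_1}$ satisfies

$$\|\lambda-\bar\lambda\|\le M\|z-\bar z\|_2. \tag{10}$$

**Proof.** Let $\mu=(e,d)$, with $e$ continuous, $\int_0^T|e|\,dt\le1$, and $|d|\le1$. There is a variation with

$$\ell(w)=e,\qquad \bar\psi_xh(T)=d,\qquad \|w\|_0\le M_1,$$

where $M_1$ is independent of $\mu$. Indeed, the solution of $\ell(h,0)=e$, $h(0)=0$ is bounded by $\exp(T\|\bar f_x\|_0)$. Its value of $\bar\psi_xh(T)$ can then be corrected by a combination, with bounded coefficients, of $r$ fixed variations supplied by (iv).

Since both $(\bar z,\bar\lambda)$ and $(z,\lambda)$ are stationary,

$$\langle\lambda-\bar\lambda,\mu\rangle=\delta\mathcal L(\bar z,\lambda;w)-\delta\mathcal L(\bar z,\bar\lambda;w)=\delta\mathcal L(\bar z,\lambda;w)-\delta\mathcal L(z,\lambda;w).$$

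In the last difference, the term $p^\top\dot h$ of (4) cancels. The functions $H$ and $\varphi$ are affine in the multiplier. For $z\in U_1$, the mean value theorem and the Cauchy–Schwarz inequality therefore bound the difference by

$$M_2\bigl(1+\|\lambda-\bar\lambda\|\bigr)\|z-\bar z\|_2,$$

with $M_2$ independent of $z$, $\lambda$, $\mu$. The supremum of $\langle\lambda-\bar\lambda,\mu\rangle$ over $\mu$ is $\|\lambda-\bar\lambda\|$. Choose $\rho_1\le1$ so that $M_2\|z-\bar z\|_2\le\frac12$ in $U_{\rho_1}$. Then (10) holds with $M=2M_2$. □

Write $c_{\min}=\min(c_1,c_2)$. If $r=0$, the constant $c_2$ plays no role and may be taken equal to $c_1$.

**Theorem 4.1.** Assume (iv), and let the Riccati condition hold at $c^0$. There are a tube $U$ and a constant $C\ge\max(c_1^0,c_2^0)$ with the following property. If $c_{\min}>C$, if $\lambda$ is any multiplier, and if $z\in U$ is a critical arc of $J(\cdot,\lambda,c)$, then $z$ is the unique minimizer of this functional in $U$, and $\lambda^+=\lambda+cg(z)$ satisfies

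$$\|\lambda^+-\bar\lambda\|\le\frac{C}{c_{\min}-C}\,\|\lambda-\bar\lambda\|. \tag{11}$$

**Proof.** Take a tube $U\subset U_\rho\cap U_{\rho_1}$ in which $M\|z-\bar z\|_2\le\rho$. Put

$$E=\|\lambda^+-\bar\lambda\|,\qquad D=\|g(z)\|.$$

The pair $(z,\lambda^+)$ is stationary, and (10) gives $E\le\rho$. Hence Lemma 3.1 applies at this pair. As $c\ge c^0$, (5) and (7) show that $z$ is the unique minimizer in $U$.

Now use (7) from $(\bar z,\bar\lambda)$ to $z$, and from $(z,\lambda^+)$ to $\bar z$. With $g=g(z)$, the two inequalities are

$$\begin{aligned}
I(z)-I(\bar z)+\langle\bar\lambda,g\rangle+\tfrac12\langle g,c^0g\rangle&\ge\gamma\|z-\bar z\|_2^2,\\
I(\bar z)-I(z)-\langle\lambda^+,g\rangle+\tfrac12\langle g,c^0g\rangle&\ge\gamma\|z-\bar z\|_2^2 .
\end{aligned}$$

Adding them and using (10) gives

$$2\gamma M^{-2}E^2\le\langle\bar\lambda-\lambda^+,g\rangle+\langle g,c^0g\rangle .$$

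Thus $E^2\le C_1(E+D)D$, where $C_1$ depends only on $\gamma$, $M$, $T$, $c^0$. This implies $E\le(C_1+1)D$. On the other hand, the updating rule gives

$$c_{\min}D\le\|\lambda^+-\lambda\|\le E+\|\lambda-\bar\lambda\|.$$

With $C=\max(C_1+1,c_1^0,c_2^0)$, it follows that $c_{\min}E\le C(E+\|\lambda-\bar\lambda\|)$, which is (11). □

This proves the rate for any sequence generated by the algorithm. That step (a) can be carried out is shown by shooting backward from the terminal state.

**Lemma 4.2.** Let the Riccati condition hold at $c^0$, and fix $c_1>c_1^0$, $c_2\ge c_2^0$. For $\lambda$ near $\bar\lambda$, the functional $J(\cdot,\lambda,c)$ has a critical arc $z(\lambda)$ such that $\|z(\lambda)-\bar z\|_0\to0$ as $\lambda\to\bar\lambda$.

**Proof.** By (iii), the implicit function theorem, and the compactness of $[0,T]$, the equation $H_u(x,u,\xi,t)=0$ determines $u=\hat u(x,\xi,t)$ near $\bar u(t)$, for $(x,\xi)$ within a fixed distance of $(\bar x(t),\bar p(t))$. The function $\hat u$ and its derivatives in $(x,\xi)$ are continuous. Along $(\bar x,\bar p)$,

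$$\hat u_x=-\bar H_{uu}^{-1}\bar H_{ux},\qquad \hat u_\xi=-\bar H_{uu}^{-1}\bar f_u^\top .$$

For $y\in\mathbb R^n$ and $\lambda=(p,b)$, solve

$$\begin{aligned}
\dot x&=f(x,\hat u,t)+(p-\xi)/c_1,& x(T)&=y,\\
-\dot\xi&=H_x^\top(x,\hat u,\xi,t),& \xi(T)&=\varphi_x^\top\bigl(y,b+c_2\psi(y)\bigr).
\end{aligned} \tag{12}$$

At $(y,\lambda)=(\bar x(T),\bar\lambda)$, the solution is $(\bar x,\bar p)$. By the usual dependence on initial values and forcing terms, the solution exists on $[0,T]$ for nearby $(y,\lambda)$. Moreover, it and its derivative in $y$ are continuous in $(y,\lambda)$, uniformly in $t$.

At the reference point, the variational equations of (12) are (8) with $\sigma=1/c_1$, so $\partial x(0)/\partial y=X(0)$. Theorem 3.1 gives a local minimum for the constants $(c_1^0,c_2)$. Since $0<\sigma<1/c_1^0$, Theorem 3.2 shows that $X(0)$ is nonsingular.

The $n$ equations $x(0)=a$ therefore have a continuous solution $y(\lambda)$ with $y(\bar\lambda)=\bar x(T)$. Let $z(\lambda)=(x,\hat u)$ be the resulting arc. By (12), $\lambda^+=(\xi,b+c_2\psi(y))$, and $(z(\lambda),\lambda^+)$ satisfies (2). Hence $z(\lambda)$ is critical. □

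**Theorem 4.2.** Assume (i)–(iv), let the Riccati condition hold at $c^0$, and take $U$ and $C$ from Theorem 4.1. Let $0<K<1$, and fix any $c$ with

$$c_{\min}\ge C(1+1/K).$$

There is a $\delta>0$ such that, if $\|\lambda^{(0)}-\bar\lambda\|\le\delta$, then every step (a) of Algorithm 4.1 has exactly one solution, and

$$\|p^{(i+1)}-\bar p\|_0+|b^{(i+1)}-\bar b|\le K\bigl[\|p^{(i)}-\bar p\|_0+|b^{(i)}-\bar b|\bigr],\qquad i=0,1,\dots$$

The arcs $z^{(i)}$ converge uniformly to $\bar z$.

**Proof.** By Lemma 4.2, choose $\delta$ so that $z(\lambda)$ exists and lies in $U$ for $\|\lambda-\bar\lambda\|\le\delta$. By Theorem 4.1, this arc is the unique minimizer in $U$, and the factor in (11) is at most $K$. The next multiplier therefore lies in the same ball, and induction applies. Finally, $z^{(i)}=z(\lambda^{(i)})\to\bar z$. □

Theorem 4.2 contains Theorem 5.3 of Ref. 3. Since $K$ is arbitrary, the conclusion carries over to any choice of vector norms. Two points that are implicit in that theorem have been made explicit here, and both are necessary.

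First, the rank condition on $\bar\psi_x$ is imposed in Theorem 2.1 of Ref. 3, where the multipliers are introduced, but it is not repeated in Theorem 5.3. Suppose that $\bar\psi_x^\top\theta=0$ with $\theta\ne0$. Then $\bar z$ forms a stationary pair with every multiplier $(\bar p,\bar b+s\theta)$. For small $s$ and $c\ge c^0$, (5) and (7) show that $\bar z$ is the unique minimizer in $U_\rho$. Such a multiplier is never changed by the iteration.

Second, the minimization is local. This is also the case in Ref. 3, whose proof concerns the solution of the Euler equations near $\bar z$. A global minimizer need not exist.

**Example 4.1.** Let $T=1$, $a=0$, $r=0$, $F=0$, and

$$f=\sin u,\qquad L=u^2+x^2-x^4 .$$

Feasible arcs have $|x|\le1$, so $\bar z=0$ is the global solution, with $\bar p=0$. The linearized system is controllable, and $\bar H_{uu}=2$. With $P=\frac12+1/c_1$, Eq. (6) has the solution

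$$S(t)=\sqrt{2/P}\,\tanh\bigl[\sqrt{2P}\,(1-t)\bigr],$$

so all the hypotheses hold. Nevertheless, along $x=st$, $u=0$, one has $J=-s^4/5+O(s^2)$ as $s\to\infty$, for every $p$ and $c_1$.

## 5. Conclusions

The convergence rate rests on two estimates. The Legendre and Riccati conditions give the growth inequality (7), and normality gives the multiplier bound (10). The difference between the two norms causes no difficulty, because the mean-square quantity controlled by (7) is exactly the one that appears in (10). Neither estimate involves the penalty constants used in the algorithm, so no limit of large penalties has to be examined.

The argument needs two derivatives of the data instead of three, and it replaces controllability and the rank condition by the weaker assumption (iv). The tube $U$ and the constant $C$ are independent of $c$. No such uniformity is claimed for the radius $\delta$ in Theorem 4.2.

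## References

1. Hestenes, M. R., *Multiplier and Gradient Methods*, Journal of Optimization Theory and Applications, Vol. 4, pp. 303–320, 1969.
2. Rupp, R. D., *A Nonlinear Optimal Control Minimization Technique*, Transactions of the American Mathematical Society, Vol. 178, pp. 357–381, 1973.
3. Glad, S. T., *A Combination of Penalty Function and Multiplier Methods for Solving Optimal Control Problems*, Journal of Optimization Theory and Applications, Vol. 28, No. 3, 1979.
4. Polyak, B. T., and Tret'yakov, N. V., *The Method of Penalty Estimates for Conditional Extremum Problems*, USSR Computational Mathematics and Mathematical Physics, Vol. 13, pp. 42–58, 1973.
5. Bertsekas, D. P., *On Penalty and Multiplier Methods for Constrained Minimization*, SIAM Journal on Control and Optimization, Vol. 14, pp. 216–235, 1976.
6. Ito, K., and Kunisch, K., *The Augmented Lagrangian Method for Equality and Inequality Constraints in Hilbert Spaces*, Mathematical Programming, Vol. 46, pp. 341–360, 1990.
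7. Hager, W. W., *Multiplier Methods for Nonlinear Optimal Control*, SIAM Journal on Numerical Analysis, Vol. 27, pp. 1061–1080, 1990.
8. Dontchev, A. L., Hager, W. W., Poore, A. B., and Yang, B., *Optimality, Stability, and Convergence in Nonlinear Control*, Applied Mathematics and Optimization, Vol. 31, pp. 297–326, 1995.
9. Kanzow, C., and Steck, D., *On Error Bounds and Multiplier Methods for Variational Problems in Banach Spaces*, arXiv:1807.04034, 2018.
10. Jork, N. A., Osmolovskii, N. P., and Veliov, V. M., *Strong Metric (Sub)regularity in Optimal Control*, arXiv:2409.19452, 2024.
11. Maurer, H., and Pickenhain, S., *Second-Order Sufficient Conditions for Control Problems with Mixed Control-State Constraints*, Journal of Optimization Theory and Applications, Vol. 86, pp. 649–667, 1995.
12. Rockafellar, R. T., *Augmented Lagrangians and Hidden Convexity in Sufficient Conditions for Local Optimality*, Mathematical Programming, Vol. 198, pp. 159–194, 2023.
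13. Hang, N. T. V., and Sarabi, E., *Convergence of Augmented Lagrangian Methods for Composite Optimization Problems*, arXiv:2307.15627, 2023.
14. Bliss, G. A., *Lectures on the Calculus of Variations*, University of Chicago Press, Chicago, Illinois, 1946.
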